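\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\Delta t}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lock-in EP Revisited: A Short Proof of the\\ Gradient Formula at Finite Probe Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oscillator network can be trained \textit{in situ} if its own motion reveals the gradient of a loss. Lock-in equilibrium propagation (LIEP), due to Tammali and Olin-Ammentorp, reads this gradient from the response to a cosine probe, with an error quadratic in both the amplitude and the frequency of the probe. We give a short and complete proof of this result. A single Taylor formula is applied to the Hebbian and to the equation of motion, and one integration by parts finishes the argument. No nudged equilibria, singular perturbation theory or relaxation modes are needed. The bound holds for every amplitude and frequency, has an explicit constant in its frequency term, and quantifies the warm-up.
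\end{abstract}

\section{Introduction}

Analog networks are hard to train from the outside, since no digital model matches their components exactly. Equilibrium propagation (EP) lets the device measure its own gradient: the output is nudged towards a target, and each weight observes the resulting shift of the equilibrium \cite{SB}. Nudging with both signs makes the bias quadratic in the nudge \cite{Lab}, and the method applies to coupled phase oscillators \cite{WWM}.

Separate free and nudged phases can be avoided by letting the nudge oscillate, an idea which goes back to Baldi and Pineda \cite{BP}. Laborieux and Zenke \cite{LZ} recover the gradient from a complex oscillation in the limit of separated time scales. Anisetti, Kandala, Scellier and Schwarz \cite{AKSS} use a real sinusoid and obtain a quadratic bias. They assume that the network is at equilibrium at every instant, and leave finite relaxation times open.

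Tammali and Olin-Ammentorp \cite{TO} treat a phase network which relaxes at a finite rate $\kappa$ under the probe $\beta(t)=\varepsilon\cos\omega t$. Their main result \cite[Proposition~A.8]{TO} is that, after a warm-up, the Hebbian matrix $H_\ell$ of each layer satisfies
\begin{equation}\label{eq:target}
\frac{\partial\loss}{\partial W_\ell}
=-\frac{2}{\varepsilon}\avg{H_\ell\cos\omega t}+O(\varepsilon^2)+O\big((\omega/\kappa)^2\big).
\end{equation}
Their argument builds a smooth family of nudged equilibria, proves the EP theorem for it, and averages along it. It then appeals to singular perturbation theory to keep the true state near this family, and to a decomposition into relaxation modes to show that the leading part of the lag escapes detection. As they point out, this last stage is only sketched. We know of no other proof of \eqref{eq:target} at finite frequency.

In this work, we prove \eqref{eq:target} by applying the lock-in to the equation of motion itself. This expresses the detected part of the lag through its time derivative, so that an integration by parts gains a factor of $\omega$. A first-order bound on the lag therefore gives a second-order bound on the error. Section~\ref{sec:derivation} prepares the argument, Section~\ref{sec:results} completes it, and Section~\ref{sec:discussion} compares it with earlier work. Supplementary Proof~A, which the main proof does not use, extends it to the discrete update simulated in \cite{TO}.

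\section{Derivation}\label{sec:derivation}

\subsection{Phase Network and Probe}

We use the model of \cite{TO} in angle coordinates. Layers $\ell=1,\dots,L$ have states $z_{\ell,j}=e^{\im\theta_{\ell,j}}$ and real weight matrices $W_\ell$. The input phases $\theta_{0,j}$ and the target $y_j=e^{\im\varphi_j}$, $1\le j\le d$, are fixed. The Hebbians, energy and cost are
\[
(H_\ell)_{ij}=\cos(\theta_{\ell,i}-\theta_{\ell-1,j}),\qquad
E=-\sum_{\ell,i,j}(W_\ell)_{ij}(H_\ell)_{ij},\qquad
C=1-\frac1d\sum_{j}\cos(\theta_{L,j}-\varphi_j).
\]
The \emph{free equilibrium} $\theta^\circ$ is a critical point of $E$ whose Hessian $K$ is positive definite. The least eigenvalue $\kappa$ of $K$ is the slowest relaxation rate. By the implicit function theorem $\theta^\circ$ depends smoothly on the weights, and the loss is $\loss=C(\theta^\circ)$. The probe is switched on at the free equilibrium, and the network follows the gradient flow of $E+\beta C$ on the torus:
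\begin{equation}\label{eq:flow}
\dot\theta=-\nabla E(\theta)-\beta(t)\nabla C(\theta),\qquad
\beta(t)=\varepsilon\cos\omega t,\qquad \theta(0)=\theta^\circ .
\end{equation}

After a warm-up of length $\tau\ge0$, signals are averaged over an integer number $n\ge1$ of periods. With $T=2\pi n/\omega$, the average and the \emph{lock-in reading} of a signal $g$ are
\[
\avg{g}=\frac1T\int_\tau^{\tau+T}g(t)\,\dd t,\qquad
[g]=\frac2\varepsilon\avg{g\cos\omega t}.
\]
Since $\cos$, $\cos^3$ and $\sin\cos$ have mean $0$, while $\cos^2$ has mean $\frac12$,
\begin{equation}\label{eq:moments}
[1]=[\beta^2]=[\dot\beta]=0,\qquad [\beta]=1 .
\end{equation}
Fix one weight $w=(W_\ell)_{ij}$, with Hebbian $H=(H_\ell)_{ij}=-\partial E/\partial w$. The LIEP estimate of $\partial\loss/\partial w$ is $G=-[H]$. By \eqref{eq:moments}, subtracting the free-state Hebbian does not change it.

We write $\nu=\omega/\kappa$, and $|\cdot|$ for the Euclidean norm. Constants in $O(\cdot)$ may depend on the weights, input, target and free equilibrium, but never on $\varepsilon$, $\omega$, $\tau$, $n$ or $t$.

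\subsection{Loss Gradient}

Put $u=-K^{-1}\nabla C(\theta^\circ)$. Differentiating $\nabla E(\theta^\circ)=0$ in $w$ gives $K\,\partial\theta^\circ/\partial w=\nabla H$. As $K$ is symmetric,
\begin{equation}\label{eq:gradient}
\frac{\partial\loss}{\partial w}=\nabla C\cdot K^{-1}\nabla H=-\nabla H\cdot u .
\end{equation}
Here and below, $\nabla C$ and $\nabla H$ are evaluated at $\theta^\circ$.

\subsection{Lag Behind the Probe}

In terms of $x=\theta-\theta^\circ$, the flow \eqref{eq:flow} is $\dot x=f(x,\beta)$ with $x(0)=0$, where $f$ is smooth and
\begin{equation}\label{eq:form}
f(x,\beta)=-K(x-\beta u)+O(|x|^2+\beta^2),\qquad x\cdot Kx\ge\kappa|x|^2 .
\end{equation}
The inequality gives $\|e^{-Kt}\|\le e^{-\kappa t}$ and $\|K^{-1}\|\le1/\kappa$. We will not use the symmetry of $K$ again. We call $r=x-\beta u$ the \emph{lag}.

\begin{lemma}[First-order lag]\label{lem:lag}
There is $\varepsilon_0>0$, independent of $\omega$, such that for $\varepsilon\le\varepsilon_0$ and all $t\ge0$ we have $x(t)=O(\varepsilon)$ and
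\begin{equation}\label{eq:lag}
|r(t)|\le\varepsilon|u|\,(\nu+e^{-\kappa t})+O(\varepsilon^2),\qquad
\avg{|r|}\le\Big(1+\frac1{2\pi}\Big)\varepsilon|u|\nu+O(\varepsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
On the sphere $|x|=(1+|Ku|)\varepsilon/\kappa$, Eq.~\eqref{eq:form} gives $x\cdot\dot x\le|x|\,(-\varepsilon+O(\varepsilon^2))$. This is negative for small $\varepsilon$, so $x$ stays inside the sphere. Hence
\[
\dot r=-Kr-\dot\beta u+O(\varepsilon^2),\qquad r(0)=-\varepsilon u .
\]
As $|\dot\beta|\le\varepsilon\omega$, variation of constants gives the first bound. The second follows from $\avg{e^{-\kappa t}}\le1/(\kappa T)\le\nu/(2\pi)$.
\end{proof}

\subsection{Lock-in Demodulation}

\begin{lemma}[Reading of a smooth function]\label{lem:reading}
Let $F(x,\beta)$ be a smooth scalar or vector function, with derivatives $F_x$ and $F_\beta$ at $(0,0)$. For $\varepsilon\le\varepsilon_0$, its reading along the trajectory is
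\[
[F]=F_xu+F_\beta+F_x[r]+O(\varepsilon^2+\varepsilon\nu),
\]
where the constant may also depend on $F$.
\end{lemma}

\begin{proof}
Both $\beta$ and $r$ are $O(\varepsilon)$. Expanding first in $r$ and then in $\beta$ gives, for a constant $a$,
\begin{align*}
F(\beta u+r,\beta)&=F(\beta u,\beta)+F_xr+O(\varepsilon|r|)\\
&=F(0,0)+(F_xu+F_\beta)\beta+a\beta^2+F_xr+O(\varepsilon^3+\varepsilon|r|).
\end{align*}
Take readings, using \eqref{eq:moments} and the bound on $\avg{|r|}$ in \eqref{eq:lag}.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The Lock-in Gradient}

\begin{theorem}[Error of the lock-in gradient]\label{thm:main}
Let the Hessian $K$ at the free equilibrium be positive definite. There is a constant $M$ such that, for all $\varepsilon>0$, $\omega>0$, $\tau\ge0$ and $n\ge1$,
\begin{equation}\label{eq:main}
\boxed{\;
\Big|\frac{\partial\loss}{\partial w}+\frac2\varepsilon\avg{H\cos\omega t}\Big|
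\le M\varepsilon^2+5|u|\,\frac\omega\kappa\Big(\frac\omega\kappa+e^{-\kappa\tau}\Big).
\;}
\end{equation}
In particular, once $e^{-\kappa\tau}\le\omega/\kappa$, the error is at most $M\varepsilon^2+10|u|(\omega/\kappa)^2$, and \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
If $u=0$, the network never moves and $G=0=\partial\loss/\partial w$. If $\varepsilon>\varepsilon_0$, then $|G|\le2/\varepsilon_0$ and a large $M$ suffices. So let $u\ne0$ and $\varepsilon\le\varepsilon_0$.

Apply Lemma~\ref{lem:reading} to the Hebbian $H$ and to the vector field $f$, which has $f_x=-K$ and $f_\beta=Ku$:
\begin{align*}
[H]&=\nabla H\cdot u+\nabla H\cdot[r]+O(\varepsilon^2+\varepsilon\nu),\\
[\dot x]&=-K[r]+O(\varepsilon^2+\varepsilon\nu).
\end{align*}
Eliminating $[r]$ and using \eqref{eq:gradient}, we obtain
\begin{equation}\label{eq:error}
G-\frac{\partial\loss}{\partial w}=\nabla H\cdot K^{-1}[\dot x]+O(\varepsilon^2+\varepsilon\nu).
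\end{equation}
Now $[\dot x]=[\dot r]$, because $[\dot\beta]=0$. Integrating by parts, and then using $2/T\le\omega/\pi$ and \eqref{eq:lag},
\begin{equation}\label{eq:parts}
\big|[\dot r]\big|
\le\frac2\varepsilon\Big(\omega\avg{|r|}+\frac2T\sup_{t\ge\tau}|r(t)|\Big)
\le3\omega|u|\,(\nu+e^{-\kappa\tau})+O(\varepsilon\omega),
\end{equation}
as $2+3/\pi<3$. Since $|\nabla H|\le\sqrt2$ and $\|K^{-1}\|\le1/\kappa$, the error \eqref{eq:error} is at most
\[
3\sqrt2\,|u|\,\nu(\nu+e^{-\kappa\tau})+O(\varepsilon^2+\varepsilon\nu).
\]
The mixed term $O(\varepsilon\nu)$ is at most $\frac12|u|\nu^2+O(\varepsilon^2)$ by the arithmetic--geometric mean inequality, and $3\sqrt2+\frac12<5$.
\end{proof}

\subsection{Operating Regime}

Proposition~A.8 of \cite{TO} has five hypotheses, and Theorem~\ref{thm:main} applies whenever they hold. Symmetric feedback (H1) gives the flow \eqref{eq:flow}. A non-degenerate equilibrium (H2) with a positive relaxation rate, as (H4) requires, has $K$ positive definite. Neither the single-basin condition (H3) nor the tracking condition in (H4) has to be assumed. The relative form of the error stated in \cite{TO} follows on dividing by the norm of the gradient, whenever this is nonzero.

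Hypothesis (H5) asks for whole periods and for a warm-up much longer than $1/\kappa$, and neglects the transient. The last term of \eqref{eq:main} measures that transient. It is absorbed as soon as $\tau\ge\kappa^{-1}\log(\kappa/\omega)$. One probe period, the shortest warm-up used in \cite{TO}, is always enough, since then $e^{-\kappa\tau}\le1/(\kappa\tau)=\nu/(2\pi)$.

\begin{remark}[Both frequency terms are needed]
Take one oscillator with input $(1,\im)$, weights $(1,w)$ and target $\im$, at $w=0$. Then $\dot\theta=-\sin\theta+\beta\cos\theta$, $H=\sin\theta$, $\kappa=u=1$ and $\partial\loss/\partial w=-1$. As $\varepsilon\to0$, the ratio $\theta/\varepsilon$ tends to $(\cos\omega t+\omega\sin\omega t-e^{-t})/(1+\omega^2)$ uniformly on bounded time intervals, so
\[
G-\frac{\partial\loss}{\partial w}\longrightarrow\frac{\omega^2+2\avg{e^{-t}\cos\omega t}}{1+\omega^2}.
\]
As $\tau\to\infty$, this limit tends to $\omega^2/(1+\omega^2)$. As $\omega\to0$ with $\tau$ and $n$ fixed, it is asymptotic to $\omega e^{-\tau}/(\pi n)$. Thus (H5) cannot be read as allowing a fixed multiple of $1/\kappa$: the logarithm is necessary for \eqref{eq:target}.
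\end{remark}

\section{Discussion}\label{sec:discussion}

The individual tools above are known. Equation~\eqref{eq:gradient} is the implicit differentiation behind recurrent backpropagation \cite{Pin}; it is related to EP in \cite{ZS} and used for Kuramoto networks in \cite{Ahm}. Lemma~\ref{lem:lag} is a local version of the usual comparison between a contracting system and a simpler one, as in \cite{MC}. The cancellation $[\beta^2]=0$ is the one used in \cite{AKSS} and \cite{TO}, and Lemma~\ref{lem:reading} is their Taylor expansion with the lag retained. Testing an equation of motion against its fundamental harmonic is the classical method of harmonic balance \cite{KB}.

Our contribution is to combine these tools so that one expansion controls both the amplitude error and the frequency error. Table~\ref{tab:compare} lists what this removes. The observation in \cite{TO} that the leading lag is in quadrature with the probe survives as the identity $[\dot\beta]=0$. We never compute that lag, and we never need the response to be periodic.

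\begin{table}[h]
\centering
\small
\caption{Ingredients of the two arguments for Eq.~\eqref{eq:target}.}\label{tab:compare}
\begin{tabular}{@{}ll@{}}
\toprule
Argument of \cite{TO} & This work\\
\midrule
Family of nudged equilibria and its expansion & The single vector $u$\\
EP theorem on the torus & Eq.~\eqref{eq:gradient}\\
Uniform hyperbolicity and slow-manifold tracking (sketched) & Variation of constants for $K$\\
Averaging under exact tracking & Lemma~\ref{lem:reading} for $H$\\
Frequency response of each relaxation mode (sketched) & Lemma~\ref{lem:reading} for $f$, and Eq.~\eqref{eq:parts}\\
\bottomrule
\end{tabular}
\end{table}

The form of $E$ and $C$ enters only through the bounds on $H$ and $\nabla H$. Biases and other smooth costs on the torus are therefore covered, with different constants. As in \cite{TO}, the amplitude constant $M$ depends on the network and may be large near a degenerate equilibrium, so the theorem does not by itself select a practical value of $\varepsilon$.

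\section{Conclusion}

Up to terms of second order, the error of LIEP is a fixed linear function of the lock-in reading of the network's velocity. One integration by parts shows that this reading is itself of second order, which proves the gradient formula of \cite{TO} at finite probe frequency.

\section{Methods}

No step relies on numerical computation. Beyond calculus and linear algebra, we use only the implicit function theorem and the elementary theory of ordinary differential equations.

\appendix
\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section*{Supplementary Proof A: The Discrete Settling Update}

Proposition~A.8 of \cite{TO} concerns the gradient flow \eqref{eq:flow}. The simulations there use Euler steps of a different flow, which leaves the torus. Let $D_\ell=W_\ell z_{\ell-1}+W_{\ell+1}^\top z_{\ell+1}$ be the drive, with the second term replaced by $\beta y/d$ when $\ell=L$. That flow and its Euler step are, entrywise,
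\begin{equation}\label{eq:settle}
\dot z=-z+D/|D|,\qquad\qquad z\leftarrow(1-\dt)z+\dt\,D/|D|,\quad 0<\dt\le1 .
\end{equation}
Both start at $z^\circ=e^{\im\theta^\circ}$, and the Hebbian is $H=\Real(z_{\ell,i}\bar z_{\ell-1,j})$. In discrete time, step $k$ uses $\beta_k=\beta(k\dt)$, both $\tau$ and $T$ are multiples of $\dt$, and $\avg{\cdot}$ is the mean over the steps with $\tau\le k\dt<\tau+T$. We assume more than three samples per period, that is, $\omega\dt<2\pi/3$.

\begin{proposition}[Lock-in gradient for the settling dynamics]
Let $K$ be positive definite, with diagonal part $\Lambda$. The slowest relaxation rate $\kappa_s$ of the flow in \eqref{eq:settle} is the least eigenvalue of $\Lambda^{-1}K$. For all sufficiently small $\varepsilon$, both dynamics in \eqref{eq:settle} are defined for all time and satisfy
\[
G-\frac{\partial\loss}{\partial w}
=O\Big(\varepsilon^2+\frac{\omega}{\kappa_s}\Big(\frac{\omega}{\kappa_s}+e^{-\kappa_s\tau/2}\Big)\Big),
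\]
uniformly in $\omega$, $\tau$, $n$ and $\dt$.
\end{proposition}

\begin{proof}
\emph{Linearisation.} Index all oscillators by $j$, and put $\Phi=E+\beta C$. On the torus,
\[
-\partial_j\Phi=\Imag(\bar z_jD_j)=|D_j|\sin(\arg D_j-\theta_j),\qquad
\partial_j^2\Phi=\Real(\bar z_jD_j).
\]
At the free equilibrium this gives $D_j=K_{jj}z_j^\circ$ with $K_{jj}>0$. So $D/|D|$ equals $z^\circ$ there and is smooth nearby.

Use the affine coordinates $x=(\xi,\sigma)$ defined by $z_j=z_j^\circ(1+\sigma_j+\im\xi_j)$. Since $D/|D|$ lies on the torus, its first variation has $\sigma$-component $0$ and $\xi$-component $\delta\arg D$. Along the torus, the formula for $\partial_j\Phi$ linearises to $-K(\xi-\beta u)=\Lambda(\delta\arg D-\xi)$. Hence, for some matrix $B$, the vector field in \eqref{eq:settle} is
\[
f(x,\beta)=-A(x-\beta\tilde u)+O(|x|^2+\beta^2),
\]
where
\[
\tilde u=(u,0),\qquad A=I-J,\qquad
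J=\begin{pmatrix}J_0&B\\0&0\end{pmatrix},\qquad J_0=I-\Lambda^{-1}K .
\]

The matrix $J_0$ is self-adjoint for the inner product $\xi^\top\Lambda\xi'$. It couples only adjacent layers, so changing signs in the odd layers conjugates it to $-J_0$. Its norm is therefore its largest eigenvalue $1-\kappa_s$, where $\kappa_s>0$ is the least eigenvalue of $\Lambda^{-1}K$. In particular $\kappa_s\le1$, and $\kappa_s$ is also the least eigenvalue of $A$.

Put $\mu=\kappa_s/2$, and use the inner product with $|x|^2=\xi^\top\Lambda\xi+N\sigma^\top\sigma$. The block $B$ has norm $O(N^{-1/2})$, so we may fix $N$ with $\|J\|\le1-\mu$. Then
\[
x\cdot Ax\ge\mu|x|^2,\qquad \|I-\dt A\|=\|(1-\dt)I+\dt J\|\le1-\mu\dt .
\]

\emph{Continuous time.} We have shown \eqref{eq:form} with $(A,\tilde u,\mu)$ in place of $(K,u,\kappa)$. Also $H_x\tilde u=-\partial\loss/\partial w$, by \eqref{eq:gradient}. Lemmas~\ref{lem:lag} and~\ref{lem:reading} and Eqs.~\eqref{eq:error} and~\eqref{eq:parts} used nothing else. They give the claim, with $\nu=\omega/\mu$ and $\varepsilon\nu\le\varepsilon^2+\nu^2$.

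\emph{Discrete time.} Now $x_{k+1}=x_k+\dt f(x_k,\beta_k)$. Let $R=(1+|A\tilde u|)/\mu$. If $|x_k|\le R\varepsilon$, then
\[
|x_{k+1}|\le R\varepsilon+\dt\,\big(-\varepsilon+O(\varepsilon^2)\big)\le R\varepsilon
\]
for small $\varepsilon$, so this bound holds for all $k$. The lag $r_k=x_k-\beta_k\tilde u$ therefore obeys
\[
|r_{k+1}|\le(1-\mu\dt)|r_k|+\dt\,\big(\varepsilon\omega|\tilde u|+O(\varepsilon^2)\big).
\]
Summing the geometric series gives both bounds in \eqref{eq:lag}, because $(1-\mu\dt)^k$ is at most $e^{-\mu k\dt}$ and has mean at most $1/(\mu T)$ over any window of length $T$.

The sampled exponentials $e^{\im p\omega k\dt}$ have mean zero for $p=1,2,3$. Thus $[1]=[\beta^2]=0$ and $[\beta]=1$ still hold. Lemma~\ref{lem:reading} and Eq.~\eqref{eq:error} follow, with a dot now denoting the forward difference quotient. Writing $c_k=\cos(\omega k\dt)$ and summing the identity
\[
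(r_{k+1}-r_k)c_k=(r_{k+1}c_{k+1}-r_kc_k)-r_{k+1}(c_{k+1}-c_k)
\]
gives the final bound of \eqref{eq:parts}, since $|c_{k+1}-c_k|\le\omega\dt$. The only new term is
\[
[\dot x]-[\dot r]=[\dot\beta]\,\tilde u=\frac{\cos(\omega\dt)-1}{\dt}\,\tilde u=O(\omega^2),
\]
which is within the stated error.
\end{proof}

\end{document}
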